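# An Elementary Comparison of Two Criteria for Optimal Contact Force Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete linear elastic structure with positive-definite stiffness is in frictionless contact with a rigid obstacle, and the initial gaps are to be chosen subject only to a bound on their sum. Klarbring proved that minimizing the largest contact force and minimizing the equilibrium potential energy lead to the same forces if the flexibility matrix has positive row sums. His proof relies on sensitivity analysis and on Clarke's generalized gradient. Here, the theorem and its variant for nonnegative row sums are derived from one linear inequality, obtained by adding up the nonpenetration conditions. The argument solves both design problems in closed form for row sums of any sign. It also shows that the row-sum conditions are necessary whenever the volume bound excludes a state with zero contact force.

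**Key Words.** Frictionless contact, gap design, min-max problems, potential energy, linear complementarity.

## 1. Introduction

Suppose that a supported elastic structure is pressed against a smooth rigid obstacle whose profile we are free to choose. Two ways of judging a profile have long been in use. Conry and Seireg (Ref. 1) and Haug and Kwak (Ref. 2) minimized the peak contact force or stress. Benedict and Taylor (Ref. 3) minimized the potential energy at equilibrium, expecting the outcome to be the same. A general account of such design problems is given by Haslinger and Neittaanmäki (Ref. 4).

Klarbring (Ref. 5) compared the two criteria for discrete structures under a volume constraint. He showed by examples that they can disagree. His main result, Theorem 5.1 of Ref. 5, is that they give the same contact forces when all row sums of the flexibility matrix are positive. His Theorem 5.2 covers nonnegative row sums.

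The proof in Ref. 5, the only one known to us, ends with a short calculation, but that calculation needs considerable preparation. One must know that a min-max design with nonzero forces uses all the available volume and brings every node into contact. This is deduced from the nonsmooth optimality condition of Clarke (Ref. 6), after a sensitivity analysis has supplied the generalized gradients of the forces. Existence of a min-max design comes from a decomposition into $2^n$ linear programs, where $n$ is the number of contact nodes. The energy problem is solved separately, by proving that the equilibrium reciprocal energy is differentiable and concave in the design.

The purpose of this paper is to remove that preparation. Adding the nonpenetration inequalities shows that the force vector of *every* admissible design lies in a fixed half-space. Both costs can be minimized by inspection over the nonnegative part of this half-space, and the minimizing forces are produced by admissible gaps.

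Summation over the nodes is an idea taken from Ref. 5. It is used there for states with zero force (Lemma 3.2) and for states already known to be in full contact (Theorems 3.6 and 5.1). Our contribution is to use it for arbitrary states, which makes optimality conditions for the design unnecessary. Prescribing the pressure and recovering the shape from it is also an established device; compare the pressure control of Páczelt (Ref. 7).

Section 2 sets up the problems and proves the inequality. Sections 3 and 4 solve the two problems, and Section 5 compares the solutions. Section 6, which is not needed for the main theorem, answers a question of Ref. 5 on local minimizers. Section 7 contains closing remarks.

**Notation.** A superscript $t$ denotes transposition, $U=(1,\dots,1)^t\in\mathbb R^n$, and $x^+=\max\{x,0\}$. Inequalities between vectors, strict or not, hold in every component. Contact forces are counted positive in compression, so our $p$ is the vector $-P$ of Ref. 5.

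## 2. State Problem and Admissible Designs

Let $K$ be the symmetric positive-definite stiffness matrix, $f$ the prescribed load, and $u$ the displacement vector. The normal displacements of the $n$ contact nodes are $Cu$, where $C$ has rank $n$. In the notation of Ref. 5, $C=C_1$ and $f=C_2^tF_2$. For a vector $g\in\mathbb R^n$ of initial gaps, equilibrium means

$$Ku=f-C^tp,\qquad p\ge0,\qquad Cu\le g,\qquad p^t(g-Cu)=0. \tag{1}$$

Put $A=CK^{-1}C^t$ and $w^*=CK^{-1}f$. The flexibility matrix $A$ is symmetric and positive definite, and elimination of $u$ gives

$$p\ge0,\qquad g-w^*+Ap\ge0,\qquad p^t(g-w^*+Ap)=0. \tag{2}$$

These conditions characterize the minimizer over $p\ge 0$ of the strictly convex, coercive function $\frac12p^tAp+p^t(g-w^*)$. Hence they have exactly one solution $p(g)$. Completing the square and using (1), we find that the potential energy at equilibrium is

$$\tfrac12u^tKu-f^tu=\tfrac12(Ku-f)^tK^{-1}(Ku-f)-\tfrac12f^tK^{-1}f=\tfrac12p^tAp-\tfrac12f^tK^{-1}f.$$

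The last term does not depend on $g$ and may be dropped.

For a given $V\in\mathbb R$, the admissible designs form the set $G=\{g\mid U^tg\le V\}$. The two problems of Ref. 5 are therefore

$$\text{(M)}\qquad \text{minimize }\ J_M(g)=\max_i p_i(g)\ \text{ over } g\in G,$$

$$\text{(P)}\qquad \text{minimize }\ E(g)=\tfrac12\,p(g)^tAp(g)\ \text{ over } g\in G.$$

We write

$$a=AU,\qquad d=U^tw^*-V.$$

Thus $a$ is the vector of row sums of $A$, and $d$ is the amount by which the total unobstructed displacement exceeds the available volume. Since $\sum_i a_i=U^tAU>0$, at least one $a_i$ is positive.

**Proposition 2.1.** If $d\le0$, both problems have the nonempty solution set $\{g\in G\mid g\ge w^*\}$, and $p(g)=0$ on this set.

**Proof.** Both costs are nonnegative and vanish exactly when $p(g)=0$. By (2), this happens exactly when $g\ge w^*$. Finally, $d\le0$ says that $w^*\in G$. □

The remaining case rests on the following observation.

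**Lemma 2.1.**

(i) Every $g\in G$ satisfies $a^tp(g)\ge d$. If equality holds, then $g=w^*-Ap(g)$.

(ii) If $q\ge0$ and $a^tq=d$, then $g=w^*-Aq$ belongs to $G$, and $p(g)=q$.

**Proof.** (i) With $p=p(g)$, we have

$$a^tp-d=U^t(g-w^*+Ap)+(V-U^tg). \tag{3}$$

The right-hand side is a sum of $n+1$ nonnegative numbers. So it is nonnegative, and it vanishes only if all of them do.

(ii) We have $U^tg=U^tw^*-d=V$, and $q$ satisfies (2) because $g-w^*+Aq=0$. □

## 3. Problem (M): Least Peak Force

**Theorem 3.1.** Let $d>0$, and put $m=d/\sum_i a_i^+$. The minimum of $J_M$ over $G$ is $m$. The solutions of (M) are exactly the designs $g=w^*-Aq$ with

$$q_i=m\ \text{ if } a_i>0,\qquad 0\le q_i\le m\ \text{ if } a_i=0,\qquad q_i=0\ \text{ if } a_i<0, \tag{4}$$

and for these designs $p(g)=q$.

**Proof.** Let $g\in G$ and $p=p(g)$. Since $0\le p_i\le J_M(g)$, Lemma 2.1(i) gives

$$d\le\sum_i a_ip_i\le\sum_i a_i^+J_M(g). \tag{5}$$

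Hence $J_M(g)\ge m$. If $J_M(g)=m$, both inequalities in (5) are equalities. The first then gives $g=w^*-Ap$. The second gives $a_ip_i=a_i^+m$ for every $i$, so $p$ satisfies (4).

Conversely, any $q$ satisfying (4) has $q\ge0$, $a^tq=d$, and $\max_iq_i=m$. By Lemma 2.1(ii), it is the force vector of the admissible design $w^*-Aq$. □

## 4. Problem (P): Least Potential Energy

**Theorem 4.1.** Let $d>0$, and put $c=d/\sum_i a_i$. The unique solution of (P) is $g_P=w^*-ca$, and $p(g_P)=cU$.

**Proof.** Lemma 2.1(ii), with $q=cU$, shows that $g_P\in G$ and $p(g_P)=cU$. Let $g\in G$ and $p=p(g)$. Expanding about $cU$ and using $c\,a^tU=d$, we obtain

$$E(g)-E(g_P)=\tfrac12(p-cU)^tA(p-cU)+c\,(a^tp-d). \tag{6}$$

Both terms on the right are nonnegative, the second by Lemma 2.1(i). If both vanish, then $p=cU$ and $a^tp=d$, and the same lemma gives $g=g_P$. □

This formula for $g_P$ is due to Klarbring (Ref. 5, Corollary 4.3).

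## 5. Comparison of the Two Problems

Parts (i) and (ii) of the next theorem contain Theorems 5.1, 3.7, and 5.2 of Ref. 5, where the conditions $a>0$ and $a\ge0$ are called Assumptions A1 and A2. Parts (iii) and (iv) show that, when $d>0$, the failures exhibited there by examples occur for every matrix that violates the respective assumption.

**Theorem 5.1.** Both problems have solutions. Let $g_M$ be any solution of (M) and $g_P$ any solution of (P).

(i) If $a>0$, the two problems have the same solutions, and $p(g_M)=p(g_P)$. If moreover $d>0$, the only solution is $w^*-ca$.

(ii) If $a\ge0$, then $g_P$ solves (M), and $p_i(g_M)=p_i(g_P)$ whenever $a_i>0$. There is at least one such index $i$.

(iii) If $d>0$, $a\ge0$, and some $a_j=0$, then (M) has infinitely many solutions, whereas (P) has only one.

(iv) If $d>0$ and some $a_j<0$, then $p(g_M)<p(g_P)$. In particular, the problems have no common solution.

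**Proof.** It was noted in Section 2 that some $a_i$ is positive. The case $d\le0$ is settled by Proposition 2.1, so let $d>0$ and apply Theorems 3.1 and 4.1.

If $a\ge0$, then $m=c$. Hence $cU$ satisfies (4), and every vector satisfying (4) agrees with $cU$ wherever $a_i>0$. This proves (ii). If $a>0$, then $cU$ is the only such vector, while $a_j=0$ leaves $q_j$ free in $[0,m]$. This proves (i) and (iii).

If some $a_j<0$, then $m<c$, so that $p(g_M)\le mU<cU=p(g_P)$. This proves (iv). □

**Example 5.1.** Let $d>0$. The matrices in Examples 3.1 and 5.1 of Ref. 5 are

$$\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad\begin{bmatrix}5&-2\\-2&1\end{bmatrix}.$$

The first has $a=(1,0)^t$. Problem (P) gives the forces $(d,d)^t$, and (M) gives all $(d,\tau)^t$ with $0\le\tau\le d$. The second has $a=(3,-1)^t$. Problem (P) gives $(d/2,d/2)^t$, and (M) gives $(d/3,0)^t$. These values agree with those found in Ref. 5.

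**Example 5.2.** For $d>0$, the peak force of the energy-optimal design exceeds the least possible one by the factor

$$c/m=\sum_i a_i^+\Big/\sum_i a_i.$$

This factor is unbounded already for $n=2$. Given $k>0$, put $x=(k+1,-k)^t$, $y=(1,-1)^t$, and $A=xx^t+yy^t$. The vectors $x$ and $y$ are independent, so $A$ is positive definite. Moreover $AU=x$, and therefore $c/m=k+1$.

## 6. Local Minimizers

Theorem 3.6 of Ref. 5 states that, if $a>0$, a local minimizer of $J_M$ with nonzero forces cannot coexist with a minimizer with zero forces. Section 7 of that paper asks whether the assumption on $a$ can be dropped. The following result shows that it can.

**Proposition 6.1.** Every local minimizer of $J_M$ over $G$ solves (M).

**Proof.** Suppose that $g\in G$ does not solve (M). Then $p=p(g)\ne0$. Put $s=g-w^*+Ap\ge0$.

If $s\ne0$, let $\lambda=a^tp/U^ts$ and $g_\varepsilon=g+\varepsilon(Ap-\lambda s)$. Then $U^tg_\varepsilon=U^tg$ and

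$$g_\varepsilon-w^*+(1-\varepsilon)Ap=(1-\varepsilon\lambda)s.$$

By (2), $p(g_\varepsilon)=(1-\varepsilon)p$ for small $\varepsilon>0$.

If $s=0$, choose a solution $g_M=w^*-Aq$ of (M) with $p(g_M)=q$. For $d>0$ one is given by Theorem 3.1, and for $d\le0$ we take $q=0$. Put $g_\varepsilon=(1-\varepsilon)g+\varepsilon g_M$ for $0<\varepsilon<1$. By (2), $p(g_\varepsilon)=(1-\varepsilon)p+\varepsilon q$, so

$$J_M(g_\varepsilon)\le(1-\varepsilon)J_M(g)+\varepsilon J_M(g_M).$$

In both cases, $g_\varepsilon\in G$ and $J_M(g_\varepsilon)<J_M(g)$ for small $\varepsilon>0$. Since $g_\varepsilon\to g$ as $\varepsilon\to0$, the design $g$ is not a local minimizer. □

## 7. Conclusions and Comments

The comparison of the two criteria has been reduced to the identity (3), the termwise bound (5), and the expansion (6). No regularity of the map $g\mapsto p(g)$ is used, not even continuity. For $d>0$, full contact and full use of the volume at an optimal design are simply the case of equality in Lemma 2.1(i). For row sums of arbitrary sign, Ref. 5 reduces Problem (M) to a linear program, and Theorem 3.1 gives all its solutions explicitly.

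The proof also explains the role of the row sums. Since $A$ is symmetric, $a_i$ is the total retreat of the contact nodes caused by a unit force at node $i$. The contact forces together must cause a retreat of at least $d$. When $d>0$, the smallest peak is obtained by loading equally all nodes that contribute to the retreat and leaving unloaded those that work against it. A uniform distribution is then optimal exactly when there are no nodes of the second kind.

Like the equivalence theorem of Ref. 5, these results concern the volume constraint alone. If bounds on the individual gaps are added, Lemma 2.1(i) remains valid, but the design constructed in Lemma 2.1(ii) may cease to be admissible.
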